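# BELLMAN'S PRINCIPLE, ORDERED LIE GROUPS, AND NECESSARY CONDITIONS IN MULTIOBJECTIVE DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preferences on integrable outcome streams which satisfy a stationary, two-sided form of Bellman's principle and whose indifference classes are the level sets of a bounded number of continuous criteria. Completeness, additivity, and smoothness are not assumed. We prove that, near every stream, such a preference compares time-ordered exponentials of a Lie algebra–valued Lagrangian in an invariant local order. The group, the Lagrangian, and the germ of the order are the same for all streams and horizons. For Lipschitz criteria and regular preferences we deduce Euler–Lagrange and maximum conditions for sub-Lipschitz differential inclusions, with weights governed by a coadjoint equation. Within this class, independent Pareto criteria are increasing functions of exponentially discounted integrals, and complete Borel preferences are locally lexicographic. An example with three criteria is compatible with no nonconstant integral functional.

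**Key words.** multiobjective optimal control, preference, Bellman's principle, Hilbert's fifth problem, invariant cones, necessary conditions

**AMS subject classifications.** 49K21, 90C29, 91B08, 22E05

## 1. Introduction.

We deal with dynamic optimization problems in which arcs are ranked by their whole history:

$$
\text{(P)}\qquad
\begin{aligned}
&\min\ c_x,\quad\text{where } c_x(t)=c(t,x(t),\dot x(t)),\\
&(x(0),x(T))\in S,\\
&\dot x(t)\in F(t,x(t))\quad\text{a.e. } t\in[0,T].
\end{aligned}
$$

Here $S\subset\mathbb R^n\times\mathbb R^n$ is closed, and $F$ is closed-valued and measurable in $t$. The function $c_x\in L^1([0,T],\mathbb R^N)$ is the stream of outcomes produced by $x$, for instance a consumption path. The minimum refers to a preference on streams, which may leave many pairs unranked.

In [25], Zhu obtained necessary conditions for a general preference on the values of an endpoint criterion $f(x(0),x(T))\in\mathbb R^m$. In [1], Bellaassali and Jourani weakened his regularity assumption and extended Ioffe's Euler–Lagrange conditions [16] to that setting; see also [22]. Their examples are cone orders and utility functions, and they observe that the lexicographic order is not regular.

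Two questions remain. Which general preferences are consistent with the dynamic nature of the problem, in the sense of Bellman's principle? And is there an adjoint equation when the criteria are arbitrary functionals of the history, given by no integral or differential equation?

For complete continuous preferences the first question has a classical answer. By the work of Debreu [4], Gorman [9], and Koopmans [18], separability in time and stationarity force a discounted sum. Continuous-time versions are found in [10], [11]. Representations by several criteria are known when a linear structure enters the axioms, through lotteries [7], [24] or utility streams [3]. We know of no corresponding classification when both completeness and linear structure are absent.

Our main result, Theorem 3.1, gives one. If a preference is described by a bounded number of continuous criteria and satisfies a stationary two-sided Bellman principle, then it is locally induced by a Lagrangian with values in a Lie algebra. The differentiable structure is part of the conclusion. Discounted integrals are the commutative case, and Example 3 shows that other cases occur. Thus the additivity theorem fails for incomplete preferences, and ordered Lie groups take its place. The representation is local in the space of streams, which is what the study of local solutions requires. For regular preferences with Lipschitz criteria, Theorem 3.2 combines it with [1] to answer the second question.

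Two ideas in the proof are borrowed. The use of a compact set of maximal dimension comes from Gleason and Palais [8], who start from a group. The passage from a cancellative semigroup to a local group of quotients comes from Brown and Houston [2] and Hofmann and Weiss [14], who start from a manifold. We are given neither a group nor a manifold. The result is also related to realization theory [17], where smoothness is a hypothesis.

Section 2 collects the tools. Section 3 states the theorems and treats Pareto, complete, and noncommutative preferences. Sections 4 and 5 contain the proofs, and one estimate is left to the appendix.

## 2. Background.

We write $N(C;x)$ for the limiting normal cone, $\partial$ for the limiting subdifferential, and $W^0=\{w:\langle w,\xi\rangle\le0\ \forall\xi\in W\}$. An arc is an element of $W^{1,1}$, and local solutions refer to the norm of that space.

Following [20], $F$ is *sub-Lipschitzian* at an arc $z$ if there are $\varepsilon,\beta>0$ and an integrable $\kappa\ge0$ such that, for almost all $t$,

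$$
d(v,F(t,x))-d(v,F(t,x'))\le(\kappa(t)+\beta r)|x-x'|
$$

whenever $r>0$, $|v-\dot z(t)|\le r$, and $x,x'$ are within $\varepsilon$ of $z(t)$.

Let $\prec$ be a nonreflexive relation on a metric space, and put $\mathcal L(r)=\{s:s\prec r\}$. As in [1], we call $\prec$ *regular* if

$(A_1)$ $r\in\operatorname{cl}\mathcal L(r)$ for all $r$;

$(A_2)$ $r\prec s$ implies $\operatorname{cl}\mathcal L(r)\subset\mathcal L(s)$.

In $\mathbb R^d$ we set $\tilde N(r)=\limsup_{r',s\to r}N(\operatorname{cl}\mathcal L(r');s)$.

**THEOREM 2.1** (see [1, Theorem 3.1]). *Let $\prec$ be regular on $\mathbb R^d$, and let $\psi:\mathbb R^{2n}\to\mathbb R^d$ be locally Lipschitzian. Suppose that $z$ locally minimizes $\psi(x(0),x(T))$ for $\prec$ under the constraints of* (P)*, and that $F$ is sub-Lipschitzian at $z$. Then there are an arc $p$, a number $\lambda\ge0$, and a unit vector $\bar w\in\tilde N(\psi(z(0),z(T)))$, with $(\lambda,p)\ne0$, such that*

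$$
\dot p(t)\in\operatorname{co}\{a:(a,p(t))\in N(\operatorname{Gr}F(t,\cdot);(z(t),\dot z(t)))\}\quad a.e.,
$$

$$
(p(0),-p(T))\in\lambda\,\partial\langle\bar w,\psi\rangle(z(0),z(T))+N(S;(z(0),z(T))),
$$

*and $\dot z(t)$ maximizes $\langle p(t),\cdot\rangle$ on $F(t,z(t))$ a.e.*

By [6], a locally compact local group is locally isomorphic to a topological group. Together with the Gleason–Montgomery–Zippin theorem [21], this gives the following.

**THEOREM 2.2.** *A metrizable, locally compact, locally connected, finite-dimensional local group is locally isomorphic to a Lie group.*

Dimension means covering dimension, and $\check H^*$ is Čech cohomology with integer coefficients. By Alexandroff's theorem [5], the dimension of a nonempty finite-dimensional compact metric space $K$ is the largest $j$ such that $\check H^j(K,A)\neq0$ for some closed $A\subset K$.

**LEMMA 2.1.** *Let $K\subset\mathbb R^m$ be nonempty and compact, of dimension $d$. There are a closed set $A\subset K$ and a point $o\in K\setminus A$ with the following properties.*

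(i) *Every neighborhood of $o$ in $K$ has dimension $d$.*

(ii) *Let $H:K\times[0,1]\to\mathbb R^m$ be continuous, with image of dimension at most $d$. If $H_0$ is injective and $H_0(o)\notin H(A\times[0,1])$, then $H_0(o)\in H_1(K)$.*

*Proof.* Choose $A$ and a nonzero class $\theta\in\check H^d(K,A)$. By continuity of Čech cohomology and Zorn's lemma, there is a minimal closed set $C\supset A$ such that $\theta$ remains nonzero on $(C,A)$. Take $o\in C\setminus A$.

If $C'$ is closed, $A\subset C'\subset C$, and $o\notin C'$, then $\theta$ vanishes on $(C',A)$. Hence $\theta|_{(C,A)}$ comes from $\check H^d(C,C')$. Removing from $C$ a small open neighborhood of $o$ and using excision, we get (i).

Suppose that (ii) fails. Put

$$
Y=H(C\times[0,1]),\qquad B=H(A\times[0,1])\cup H_1(C),\qquad C'=C\cap H_0^{-1}(B).
$$

Then $A\subset C'$ and $o\notin C'$. The map $H_0:(C,C')\to(H_0(C)\cup B,B)$ is a relative homeomorphism of compact pairs, so it induces an isomorphism in cohomology. Since $\dim Y\le d$, the restriction $\check H^d(Y,B)\to\check H^d(H_0(C)\cup B,B)$ is onto. Thus $\theta|_{(C,A)}$ is the pullback of a class under $H_0:(C,A)\to(Y,B)$. This map of pairs is homotopic to $H_1$, which takes its values in $B$. So $\theta|_{(C,A)}=0$, a contradiction. ∎

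Put $X_T=L^1([0,T],\mathbb R^N)$. Its elements are the *streams* of duration $T$. We write $uy$ for $u$ followed by $y$, and $\zeta_T$ for the constant stream of value $\zeta$ and duration $T$.

A *model* $(G,D,\ell)$ consists of a connected, simply connected Lie group $G$ with identity $e$ and Lie algebra $\mathfrak g$, a derivation $D$ of $\mathfrak g$, and a continuous map $\ell:\mathbb R^N\to\mathfrak g$ of at most linear growth with $\ell(0)=0$. It is *reduced* if no proper $D$-invariant subalgebra contains $\ell(\mathbb R^N)$. For $y\in X_T$ define

$$
h(y)=\gamma_y(T),\qquad \dot\gamma_y(t)=\gamma_y(t)\cdot e^{tD}\ell(y(t)),\quad\gamma_y(0)=e, \tag{1}
$$

where the product denotes left translation. The map $h$ is continuous on $X_T$. If $\alpha_t$ is the automorphism of $G$ with differential $e^{tD}$, then

$$
h(uy)=h(u)\,\alpha_T(h(y))\qquad(u\in X_T). \tag{2}
$$

Equivalently, the map $\hat h$ defined on each $X_T$ by $\hat h(y)=(h(y),T)$ turns concatenation into the product of $\hat G=G\rtimes_\alpha\mathbb R$.

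**LEMMA 2.2.** *In a reduced model, $\hat h$ has a right inverse $\hat\sigma$ near some point $(g_0,T_0)$, $T_0>0$. Its values are step streams whose levels are fixed and whose step lengths depend smoothly on the argument. In particular, $\sigma=\hat\sigma(\cdot,T_0)$ is a Lipschitzian right inverse of $h:X_{T_0}\to G$ near $g_0$.*

*Proof.* The vectors $(\ell(\zeta),1)$ include $(0,1)$, so they generate the Lie algebra of $\hat G$. By Krener's theorem [19], some product $\prod_{i=0}^{\dim G}\exp t_i(\ell(\zeta^i),1)$ has full rank in $(t_i)$ at a point where all $t_i>0$. Apply the inverse function theorem. ∎

A *local order* for a model is a set $\Sigma\subset G$ with the following properties, the first three holding for all $a,b$ in some neighborhood of $e$:

$(O_1)$ $a,b\in\Sigma$ implies $ab\in\Sigma$;

$(O_2)$ $a$ and $a^{-1}$ both belong to $\Sigma$ if and only if $a=e$;

$(O_3)$ $a\in\Sigma$ if and only if $bab^{-1}\in\Sigma$;

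$(O_4)$ for each $t\in\mathbb R$, the sets $\alpha_t(\Sigma)$ and $\Sigma$ coincide near $e$.

Since $G$ is connected, $(O_3)$ implies that every inner automorphism preserves the germ of $\Sigma$ at $e$.

Let $\mathfrak h$ be a $D$-invariant ideal. Its analytic subgroup $H$ is closed, because $G$ is simply connected. Let $W(\mathfrak h)$ be the contingent cone at $0$ to $\{\xi\in\mathfrak h:\exp\xi\in\Sigma\}$, and put $W=W(\mathfrak g)$. The next fact is standard in Lie semigroup theory [13].

**LEMMA 2.3.** *The cone $W(\mathfrak h)$ is closed, convex, and invariant under $\operatorname{Ad}G$ and $e^{tD}$. Moreover, $\exp\xi\in\operatorname{cl}(\Sigma\cap H)$ for all $\xi\in W(\mathfrak h)$ near $0$.*

*Proof.* Closedness and invariance follow from the definitions. A small nonzero $\xi\in W(\mathfrak h)$ is a limit of vectors $n_j\xi_j$ with $n_j\in\mathbb N$, $\xi_j\in\mathfrak h$, and $\exp\xi_j\in\Sigma$. Repeated use of $(O_1)$ gives $\exp n_j\xi_j\in\Sigma\cap H$, which proves the last assertion. If $\xi,\eta\in W(\mathfrak h)$, it follows that $\exp t\xi\exp t\eta\in\operatorname{cl}(\Sigma\cap H)$ for small $t>0$. The logarithm of this element is $t(\xi+\eta)+o(t)$, so $\xi+\eta\in W(\mathfrak h)$. ∎

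**LEMMA 2.4.** *Suppose that $G$ is commutative, and identify it with $\mathfrak g$. Given $y_0,\dots,y_k\in X_T$, there is a continuous map of the $k$-simplex into $X_T$ which sends the vertices to the $y_j$ and whose composition with $h$ is affine.*

*Proof.* Lyapunov's convexity theorem provides increasing measurable sets $E_s\subset[0,T]$, $0\le s\le1$, of measure $sT$, with $\int_{E_s}e^{tD}\ell(y_j(t))\,dt=s\,h(y_j)$ for all $j$. To barycentric coordinates $(b_j)$ assign the stream equal to $y_j$ on $E_{b_0+\dots+b_j}\setminus E_{b_0+\dots+b_{j-1}}$. ∎

## 3. The main results.

A *preference* is a reflexive and transitive relation $\preceq$ on each $X_T$, $T>0$. Smaller streams are better. We write $\sim$ for indifference and $\prec$ for the strict part.

**DEFINITION 3.1.** *We call $\preceq$ a Bellman preference with $m$ criteria if the following conditions hold for every $T>0$.*

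$(H_1)$ *For $y,y'\in X_T$ and all streams $u,u'$, possibly of duration zero,*

$$
y\preceq y'\iff uyu'\preceq uy'u'.
$$

$(H_2)$ *There is a continuous map $f=f_T:X_T\to\mathbb R^m$ such that $y\sim y'$ if and only if $f(y)=f(y')$.*

*Remark* 3.1. Condition $(H_1)$ says that the comparison of two pieces of history does not depend on their date, their common past, or their common future. It is stronger than the one-sided condition that defines recursive utility.

Condition $(H_2)$ holds whenever continuous criteria are compared by a partial order on $\mathbb R^m$, however irregular. It covers pointed cone orders, the lexicographic order, and the regular preferences of [1] with equality adjoined. A continuous utility is the case $m=1$. No relation between the maps $f_T$ for different $T$ is assumed.

**THEOREM 3.1.** *Let $\preceq$ be a Bellman preference with $m$ criteria. Then there are a reduced model $(G,D,\ell)$ and a local order $\Sigma$ such that, for every $T>0$, each point of $X_T$ has a neighborhood in which*

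$$
y\preceq y'\iff h(y)h(y')^{-1}\in\Sigma,\qquad\quad y\sim y'\iff h(y)=h(y'). \tag{3}
$$

*The reduced model and the germ of $\Sigma$ at $e$ are unique up to isomorphism. Moreover,*

$$
\dim G=\max\{\dim f(Q):T>0,\ Q\subset X_T\text{ compact}\}\le m. \tag{4}
$$

*Remark* 3.2. Conversely, take any model and a partial order on $G$ invariant under left and right translations and under all $\alpha_t$. Its pullback by $h$ satisfies $(H_1)$, by (2). It satisfies $(H_2)$ because $G$ embeds in a Euclidean space.

For the necessary conditions, assume that $c$ is measurable in $t$ and Lipschitzian in $(x,v)$ uniformly in $t$, with $c(\cdot,0,0)$ integrable. Put $L(t,x,v)=\ell(c(t,x,v))$.

**THEOREM 3.2.** *Let $\preceq$ be a Bellman preference whose criteria $f_T$ are locally Lipschitzian and whose strict part is regular on each $X_T$. Then $\ell$ is Lipschitzian and $\{0\}\ne W\ne\mathfrak g$.*

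*If $z$ is a local solution to* (P) *and $F$ is sub-Lipschitzian at $z$, then there are arcs $p$ in $\mathbb R^n$ and $w$ in $W^0\subset\mathfrak g^*$, with $(p,w)\neq0$, such that almost everywhere*

$$
\dot w=\big(D+\operatorname{ad}L(t,z,\dot z)\big)^*w, \tag{5}
$$

$$
\dot p\in\operatorname{co}\big\{a:(a,p)\in\partial\langle w,L(t,\cdot,\cdot)\rangle(z,\dot z)+N(\operatorname{Gr}F(t,\cdot);(z,\dot z))\big\}, \tag{6}
$$

$$
\langle p,\dot z\rangle-\langle w,L(t,z,\dot z)\rangle=\max_{v\in F(t,z)}\{\langle p,v\rangle-\langle w,L(t,z,v)\rangle\}, \tag{7}
$$

*and*

$$
(p(0),-p(T))\in N(S;(z(0),z(T))). \tag{8}
$$

If $G$ is commutative, (5) gives discounted weights $w(t)=e^{tD^*}w(0)$. In general the motion of the weights depends on the optimal arc.

We apply the theorems to three kinds of preference before proving them.

*Example* 1 (Pareto preferences). Suppose that $y\preceq y'$ means $f(y)\le f(y')$ coordinatewise. Call the criteria *independent* if $f(Q)$ has nonempty interior in $\mathbb R^m$ for some compact $Q$ in some $X_T$.

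**COROLLARY 3.1.** *Suppose that a Pareto preference with $m$ independent continuous criteria satisfies $(H_1)$. Then there are real numbers $\delta_i$ and continuous functions $\ell_i$ such that, for every $T$ and after a permutation of the criteria, the $i$th criterion is on all of $X_T$ a strictly increasing function of*

$$
\int_0^Te^{-\delta_it}\ell_i(y(t))\,dt.
$$

*Proof.* By (4), $\dim G=m$. Put $\varphi(a)=f(\sigma(ag_0))-f(\sigma(g_0))$. By (3) and invariance of domain, $\varphi$ is a chart near $e$, and $ab^{-1}\in\Sigma$ if and only if $\varphi(a)\le\varphi(b)$. Write this relation as $a\le b$. Points near $e$ have a supremum and an infimum near $e$. Small translations preserve these operations, and inversion exchanges them.

We use two familiar computations from lattice-ordered groups. If $a\vee b=e$, then

$$
a\wedge b=a(a\vee b)^{-1}b=ab,
$$

and so $ab=ba$. If $a^2\le e$, then $(a\vee e)^2=a\vee e$, and so $a\le e$. As $\Sigma$ is closed near $e$, the second fact shows that, for small $\xi$, $\exp\xi\in\Sigma$ implies $\exp t\xi\in\Sigma$ for $0\le t\le1$.

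Choose small $\xi_i\ne0$ with $\varphi(\exp\xi_i)$ on the negative $i$th half-axis. Then $\varphi(\exp t\xi_i)$, $0\le t\le1$, describes a segment of that half-axis. By the first fact, the $\xi_i$ commute, and every element of $\Sigma$ near $e$ is a product $\prod_i\exp t_i\xi_i$ with $t_i\ge0$. Since $\Sigma$ has interior points near $e$, the $\xi_i$ form a basis.

Thus $G$ is commutative, and $\Sigma$ agrees near $0$ with the cone spanned by the $\xi_i$. The group $e^{tD}$ preserves this cone, hence each of its edges, so $D$ is diagonal. In the basis $(-\xi_i)$, the coordinates of $h$ are integrals of the stated form.

Now fix $T$. By Lemma 2.4, the set $\Omega=h(X_T)$ is convex and the fibers of $h$ are path connected. By (3), $f=\phi\circ h$ for some $\phi:\Omega\to\mathbb R^m$. A linear form vanishing on $\Omega$ vanishes on all $e^{tD}\ell(\zeta)$, so it is zero because the model is reduced. As $0\in\Omega$, the interior of $\Omega$ is nonempty.

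Lemma 2.4 gives continuous local right inverses of $h$ on $\operatorname{int}\Omega$. Hence $\phi$ is there locally an order isomorphism and a homeomorphism onto an open set. An order interval in $\mathbb R^m$ is a chain exactly when its endpoints differ in at most one coordinate. So $\phi$ sends short segments parallel to an axis to segments parallel to an axis. The resulting map on axes is locally constant by continuity, and it is a permutation because incomparability is preserved.

After renumbering, convexity gives $\phi_i(r)=\psi_i(r_i)$ on $\operatorname{int}\Omega$, with $\psi_i$ continuous and strictly increasing. Finally, Lemma 2.4 joins any stream to one with value in $\operatorname{int}\Omega$ by a path on which $h$ is affine. Continuity of $f$ along this path extends the formula to all of $\Omega$. ∎

For $m=1$ this is a form of the known discounted utility theorem.

*Example* 2 (complete preferences). The lexicographic order, which lies outside the scope of [1], describes locally all complete Borel Bellman preferences. For ordered vector spaces the corresponding fact is classical [12]; see [24] for preferences on lotteries.

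**COROLLARY 3.2.** *Let $\preceq$ be a complete Bellman preference with Borel graph in each $X_T\times X_T$. Then $\mathfrak g^*$ has a basis $\lambda_1,\dots,\lambda_d$ such that each $\bigcap_{i\le j}\ker\lambda_i$ is a $D$-invariant ideal and, near every stream,*

$$
y\preceq y'\iff\big(\lambda_i(\log(h(y)h(y')^{-1}))\big)_{i=1}^d\le_{\rm lex}0.
$$

*Proof.* By (3) and Lemma 2.2, $\Sigma$ is Borel near $e$, and $\Sigma\cup\Sigma^{-1}$ is a neighborhood of $e$. Let $\mathfrak h\ne0$ be a $D$-invariant ideal. The set $\Sigma\cap H$ is nonmeager in every neighborhood of $e$ in $H$. A product of two nonmeager Borel subsets of a Lie group has interior points [23]. So the interior $I$ of $\Sigma\cap H$ in $H$ accumulates at $e$.

Let $\xi$ be a small interior point of $W(\mathfrak h)$ in $\mathfrak h$. For $b\in I$ close to $e$, Lemma 2.3 gives $a_j\in\Sigma\cap H$ tending to $(\exp\xi)b^{-1}$. Then $a_j^{-1}\exp\xi\in I$ for large $j$, and hence $\exp\xi\in\Sigma$. In particular $W(\mathfrak h)\neq\mathfrak h$, by $(O_2)$.

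Completeness gives $W(\mathfrak h)\cup-W(\mathfrak h)=\mathfrak h$. Therefore $W(\mathfrak h)$ is a half-space $\{\lambda\le0\}$. For small $\xi\in\mathfrak h$ with $\lambda(\xi)\ne0$, we have $\exp\xi\in\Sigma$ exactly when $\lambda(\xi)<0$. Invariance of $W(\mathfrak h)$ makes $\ker\lambda$ a $D$-invariant ideal of $\mathfrak g$. Start with $\mathfrak h=\mathfrak g$, repeat the argument on successive kernels, and extend the forms to $\mathfrak g$. ∎

*Example* 3 (a noncommutative preference). Let $N=3$, and let $\Phi_y:\mathbb R\to\mathbb R$ be the map $\theta(0)\mapsto\theta(T)$ for the phase equation

$$
\dot\theta=y_1(t)+y_2(t)\cos\theta+y_3(t)\sin\theta.
$$

Declare $y\preceq y'$ if $\Phi_y\le\Phi_{y'}$, that is, if the final phase is no larger whatever the initial phase. Condition $(H_1)$ holds because the $\Phi_y$ are increasing bijections. Each $\Phi_y$ is a lift of a Möbius transformation of the circle. So $(H_2)$ holds with the locally Lipschitzian criteria

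$$
f(y)=(\Phi_y(0),\Phi_y(1),\Phi_y(2)).
$$

The graph of $\preceq$ is closed, and lowering $y_1$ is a strict improvement. Hence the preference is regular.

Here $G$ is the universal cover of $SL_2(\mathbb R)$ with its classical invariant order [13]. We have $D=0$, $\ell$ is the identity of $\mathbb R^3$, and $W=\{\xi:\xi_1\le-|(\xi_2,\xi_3)|\}$. The weights in (5) move on the surfaces $w_1^2-w_2^2-w_3^2=\text{const}$ inside the cone $w_1\ge|(w_2,w_3)|$.

No nonconstant integral functional is monotone for this preference. Indeed, let $J(y)=\int_0^T\Lambda(t,y(t))\,dt$ be finite on $X_T$, with $J(y)\le J(y')$ whenever $y\preceq y'$. Then $J(y)-J(0)=\chi(\Phi_y)$ for some function $\chi$. Every element of $G$ is produced by a stream supported in $[0,T/2]$, and also by one supported in $[T/2,T]$. Additivity of the integral therefore makes $\chi:G\to\mathbb R$ a homomorphism. Since $G$ equals its commutator subgroup, $\chi=0$.

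## 4. Proof of Theorem 3.1.

We identify an indifference class of given duration with its value under $f$. By $(H_1)$, classes can be concatenated, and a common first or last factor can be cancelled from an equality or an inequality. The proof has three parts.

**Part 1** (construction of the group).

*Step* 1 (*ratios*). Let $d$ be the maximum in (4), attained at $Q\subset X_\tau$. Replacing $Q$ by its closed convex hull, we may assume it convex. Then $K=f(Q)$ is a continuous image of a Peano continuum, hence is locally path connected. Let $A$ and $o$ be given by Lemma 2.1.

A *word* $\nu(\lambda)$ is a concatenation of finitely many factors, each fixed or ranging over $K$ or over some $X_T$. The parameter $\lambda$ lists the variable factors. Words are continuous as maps into $\mathbb R^m$: lift a convergent sequence in $K$ to $Q$ and pass to convergent subsequences. When $\lambda$ ranges over a compact set, the values of a word lie in the image under $f$ of a compact set of streams. They therefore form a set of dimension at most $d$.

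For classes $\mu,\nu$ of equal duration, write

$$
\mu/\nu=k\quad\text{if}\quad k\in K\ \text{ and }\ k\nu=o\mu.
$$

By cancellation there is at most one such $k$. When it exists,

$$
(\mu\nu')/(\nu\nu')=\mu/\nu\ \text{ for every class }\nu',\qquad \mu\preceq\nu\iff\mu/\nu\preceq o, \tag{9}
$$

and $\mu/\nu=o$ exactly when $\mu=\nu$.

We claim that, for any word and any $\lambda_0$, the ratio $\nu(\lambda)/\nu(\lambda')$ exists and is continuous for $\lambda,\lambda'$ near $\lambda_0$. Indeed, $o\nu(\lambda_0)\notin A\nu(\lambda_0)$. Since $A$ is compact, $\lambda_0$ has a path connected neighborhood $U$ with $o\nu(U)\cap A\nu(U)=\emptyset$. Join $\lambda$ to $\lambda'$ by a path $\lambda_s$ in $U$, and apply Lemma 2.1 to $H(k,s)=k\nu(\lambda_s)$. We get $o\nu(\lambda)\in K\nu(\lambda')$, which is existence. Continuity follows from uniqueness and the compactness of $K$.

The same argument applies with the factors in reverse order. In particular, there is a continuous map $\rho$ into $K$, defined near $o$, such that

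$$
ko=o\rho(k),\qquad\rho(o)=o. \tag{10}
$$

*Step* 2 (*application of Theorem* 2.2). For $k,k'\in K$ near $o$, put

$$
j=(k\rho(k'))/(oo),\qquad k*k'=\rho(j).
$$

This operation is continuous. Since $o\rho(j)o=joo=ok\rho(k')$, it is characterized by

$$
(k*k')o=k\rho(k'). \tag{11}
$$

By (10) and (11), $o$ is a two-sided identity.

For $k,k'$ in a fixed neighborhood of $o$, and for all classes $\mu,\nu$, we have

$$
k'\nu=o\mu\ \Longrightarrow\ (k*k')\nu=k\mu. \tag{12}
$$

To see this, put $k''=k*k'$ and $b=k''/k'$, so that $bk'=ok''$. Then

$$
bo\rho(k')=bk'o=ok''o=ok\rho(k'),
$$

whence $bo=ok$. If $k'\nu=o\mu$, it follows that $ok''\nu=bk'\nu=bo\mu=ok\mu$. Cancelling $o$ gives (12).

In particular, whenever the two ratios on the left exist and lie in that neighborhood,

$$
(\mu/\nu)*(\nu/\nu')=\mu/\nu'. \tag{13}
$$

As $k=\rho(k)/o$, (13) shows that $o/\rho(k)$ is a two-sided inverse of $k$. It is continuous in $k$.

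Next, $k_2\rho(k_3)=o\rho(k_2*k_3)$ by (10) and (11). So (12) gives

$$
(k_1*k_2)\rho(k_3)=k_1\rho(k_2*k_3),
$$

which by (11) is associativity near $o$.

A neighborhood of $o$ in $K$ is thus a local group satisfying the hypotheses of Theorem 2.2. We identify a smaller neighborhood with a neighborhood of $e$ in a connected, simply connected Lie group $G$, so that $*$ becomes the group product. By Lemma 2.1(i), $\dim G=d$.

**Part 2** (construction of the Lagrangian).

*Step* 1 (*integration of the ratios*). Call a continuous map $\phi$ from an open subset of $X_T$ to $G$ a *primitive* if

$$
\phi(y)\phi(y')^{-1}=y/y'
$$

for all $y,y'$ in some neighborhood of each point of its domain. By (13), $y\mapsto y/y_0$ is a primitive near $y_0$. On a connected open set, the primitives are exactly the right translates of any one of them. Since $X_T$ is simply connected and locally path connected, the monodromy principle yields a unique primitive $h:X_T\to G$ with $h(0_T)=e$. We shall show that it has the form (1).

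By (9), $u\mapsto h(uy)$ is a primitive on $X_T$ for each fixed $y$. Therefore

$$
h(uy)=h(u)h(0_Ty)\qquad(u\in X_T). \tag{14}
$$

In particular, appending a zero stream does not change $h$.

*Step* 2 (*time shifts*). For a stream $u$, possibly empty, put $A_u(k)=(uk)/(uo)$ for $k$ near $o$. This map is continuous, and it is injective by cancellation. By (9)–(11),

$$
(u(k*k'))/(uk')=(uk\rho(k'))/(uo\rho(k'))=A_u(k).
$$

So (13) gives $A_u(k*k')=A_u(k)*A_u(k')$. Being an injective continuous local homomorphism, $A_u$ extends to an automorphism of $G$.

The values of $h$ generate $G$. Indeed, the set $Q_0=Q\cap f^{-1}(o)$ is compact. If $k$ is close to $o$, any $q\in Q$ with $f(q)=k$ is close enough to some $\omega\in Q_0$ that

$$
h(q)h(\omega)^{-1}=k/o=A_\emptyset(k).
$$

These elements fill a neighborhood of $e$.

Fix $\omega\in Q_0$. If $y,y'$ are near a given stream and $k=y/y'$, then $oy=ky'$. Hence

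$$
(u\omega y)/(u\omega y')=(uky')/(uoy')=A_u(y/y').
$$

Thus $y\mapsto A_u^{-1}(h(u\omega y))$ is a primitive, and

$$
h(u\omega y)=A_u(h(y))\,h(u\omega).
$$

Let $s\ge\tau$ be the duration of $u\omega$. Comparison with (14) gives, for streams $y$ of all durations,

$$
h(0_sy)=\alpha_s(h(y)),\quad\text{where}\quad\alpha_s(g)=h(u\omega)^{-1}A_u(g)h(u\omega). \tag{15}
$$

For $0\le s<\tau$, the first identity in (15) holds with $\alpha_s=\alpha_\tau^{-1}\alpha_{\tau+s}$, because $h(0_{\tau+s}y)=\alpha_\tau(h(0_sy))$.

Since the values of $h$ generate $G$, this identity determines $\alpha_s$, and $\alpha_{s+t}=\alpha_s\alpha_t$. The map $s\mapsto0_sy0_{r-s}$ is continuous in $L^1$ on $[0,r]$. Hence $s\mapsto\alpha_s(g)$ is continuous for every $g\in G$. The differentials of the $\alpha_s$ therefore form a measurable one-parameter semigroup of automorphisms of $\mathfrak g$. They equal $e^{sD}$ for a derivation $D$. Now (14) and (15) give (2).

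*Step* 3 (*the differential equation*). For $\zeta\in\mathbb R^N$, the map $t\mapsto(h(\zeta_t),t)$ is a one-parameter semigroup in $\hat G$. It is continuous, including at $t=0$, as one sees by appending zeros. So there is $\ell(\zeta)\in\mathfrak g$ with

$$
(h(\zeta_t),t)=\exp t(\ell(\zeta),1), \tag{16}
$$

and $\ell(0)=0$. By (2), formula (1) holds for step streams.

Choose an open ball $B$ about $0$ in the Lie algebra of $\hat G$ such that $\exp$ is a diffeomorphism on $2B$. By continuity of $h$ at $0_1$, there is $\varepsilon>0$ such that the left side of (16) lies in $\exp B$ whenever $0\le t(1+|\zeta|)\le\varepsilon$. For these $t$, the vector $t(\ell(\zeta),1)$ cannot enter $2B\setminus B$, so it stays in $B$. This proves linear growth. It also gives

$$
(\ell(\zeta),1)=t^{-1}\log(h(\zeta_t),t)\qquad(0<t(1+|\zeta|)\le\varepsilon),
$$

so $\ell$ is continuous. By density of step streams, (1) holds on every $X_T$.

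If a $D$-invariant subalgebra contains $\ell(\mathbb R^N)$, its analytic subgroup contains all values of $h$ and hence equals $G$. The model is therefore reduced.

**Part 3** (the order and uniqueness).

Let $\Sigma$ be the set of $k\preceq o$ in the neighborhood of $o$ identified with a part of $G$. Then (3) follows from (9) and the definition of a primitive.

By (10), (11), and $(H_1)$, for $k,k',j$ near $o$,

$$
k\preceq k'\iff k*j\preceq k'*j\iff j*k\preceq j*k'.
$$

Since $\preceq$ is a partial order on classes, $(O_1)$–$(O_3)$ follow. By (9), each $A_u$ preserves the germ of $\Sigma$. By (15), so does $\alpha_s$ for $s\ge\tau$, and hence for all real $s$. This is $(O_4)$.

Let $(G',D',\ell')$ and $\Sigma'$ be a second reduced representation. Let $\mathfrak k$ be the smallest $(D,D')$-invariant subalgebra of $\mathfrak g\times\mathfrak g'$ containing the values of $(\ell,\ell')$. It defines a third reduced model. The two projections of $\mathfrak k$ are onto, and they induce group homomorphisms $\pi,\pi'$ carrying its map (1) to $h$ and $h'$.

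Apply Lemma 2.2 to the third model. For $a,b$ near $g_0$, (3) gives

$$
\pi(a)=\pi(b)\iff\sigma(a)\sim\sigma(b)\iff\pi'(a)=\pi'(b).
$$

The two projections of $\mathfrak k$ thus have the same kernel, which must be zero. So $\mathfrak k$ is the graph of an isomorphism carrying $(D,\ell)$ to $(D',\ell')$. The first equivalence in (3), applied to $\sigma(a)$ and $\sigma(g_0)$, matches the germs of $\Sigma$ and $\Sigma'$. ∎

## 5. Proof of Theorem 3.2.

Put $P=\Sigma\setminus\{e\}$. By $(A_1)$ and (3), $e\in\operatorname{cl}P$. Hence $d=\dim G\ge1$ and $W\ne\{0\}$.

*Step* 1 (*$\ell$ is Lipschitzian*). Equip $G$ with a right-invariant Riemannian metric. Let $U$ be an open neighborhood of $\sigma(g_0)$ in which (3) holds and $f$ is Lipschitzian. Near $g_0$, the map $\varphi=f\circ\sigma$ is Lipschitzian and injective. Also $f(y)=\varphi(h(y))$ when $y\in U$ and $h(y)$ is near $g_0$.

The image under $\varphi$ of a small closed ball has dimension $d$, hence positive $d$-dimensional Hausdorff measure [15, Chapter VII]. By the area formula, $\varphi$ has an injective derivative at some $g_1$ near $g_0$. Thus, for $g$ near $g_1$,

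$$
\operatorname{dist}(g,g_1)\le C|\varphi(g)-\varphi(g_1)|. \tag{17}
$$

Fix $\zeta,\zeta'\in\mathbb R^N$. For small $\varepsilon>0$ put $u^\varepsilon=\hat\sigma\big(\hat h(\zeta_\varepsilon)^{-1}(g_1,T_0)\big)$. The streams $\zeta_\varepsilon u^\varepsilon$ and $\zeta'_\varepsilon u^\varepsilon$ have duration $T_0$ and tend to $\sigma(g_1)$ as $\varepsilon\to0$. Their distance is $\varepsilon|\zeta-\zeta'|$, and their images under $h$ are $g_1$ and $h(\zeta'_\varepsilon)h(\zeta_\varepsilon)^{-1}g_1$. So (17) gives

$$
\varepsilon|\ell(\zeta)-\ell(\zeta')|+o(\varepsilon)\le C'\varepsilon|\zeta-\zeta'|,
$$

with $C'$ independent of $\zeta,\zeta'$. Divide by $\varepsilon$ and let $\varepsilon\to0$.

*Step* 2 (*a regular preference on $\mathfrak g$*). For $a,b$ near $e$,

$$
a\in\operatorname{cl}P,\quad b\in P\ \Longrightarrow\ ab\in P. \tag{18}
$$

This is $(A_2)$ applied to $\sigma(bg_0)\prec\sigma(g_0)$ and $\sigma(abg_0)\in\operatorname{cl}\mathcal L(\sigma(bg_0))$. If $W=\mathfrak g$, Lemma 2.3 would allow $a=b^{-1}$ in (18), which is absurd. So $W\ne\mathfrak g$.

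On a small open ball about $0$ in $\mathfrak g$, define $s\prec_0r$ by $\exp s\,\exp(-r)\in P$. By (18), this relation is regular. Transport it to all of $\mathfrak g$ by a diffeomorphism which is the identity near $0$.

Let $\xi\in W$, and let $r,s$ be near $0$ with $s\in\operatorname{cl}\mathcal L(r)$. By Lemma 2.3 and $(O_1)$, the curve $t\mapsto\log(\exp t\xi\,\exp s)$ stays in $\operatorname{cl}\mathcal L(r)$ for small $t\ge0$. Every Fréchet normal to this set at $s$ is nonpositive on the initial velocity of the curve. That velocity tends to $\xi$ as $s\to0$. Passing to the limit, we obtain

$$
\tilde N(0)\subset W^0. \tag{19}
$$

*Step* 3 (*application of Theorem* 2.1). Put

$$
R(t)=\operatorname{Ad}(\gamma_{c_z}(t))e^{tD},\qquad \tilde L(t,x,v)=R(t)\big[L(t,x,v)-L(t,z(t),\dot z(t))\big].
$$

By (1),

$$
\dot R=R\,\big(D+\operatorname{ad}L(t,z,\dot z)\big). \tag{20}
$$

For an arc $x$, the curve $\eta=\gamma_{c_x}\gamma_{c_z}^{-1}$ satisfies $\dot\eta=\eta\cdot\tilde L(t,x,\dot x)$. In the coordinate $q=\log\eta$, this reads $\dot q=M(q)\tilde L(t,x,\dot x)$, where $M$ is a smooth matrix function with $M(0)=I$. Modify $M$ away from $0$ so that it is bounded and Lipschitzian on $\mathfrak g$, and define

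$$
\hat F(t,x,q)=\{(v,M(q)\tilde L(t,x,v)):v\in F(t,x)\}.
$$

This mapping is closed-valued and measurable in $t$. It is sub-Lipschitzian at $(z,0)$ by the estimate in the appendix.

The map $x\mapsto c_x$ is continuous from $W^{1,1}$ to $X_T$. So (3) shows that $(z,0)$ locally minimizes $q(T)$ for $\prec_0$, subject to

$$
(\dot x,\dot q)\in\hat F(t,x,q),\qquad(x(0),x(T))\in S,\qquad q(0)=0.
$$

Theorem 2.1 provides an adjoint arc $(p,\pi)$, a number $\lambda\ge0$, and a unit vector $\bar w$, which lies in $W^0$ by (19). Transversality gives (8) and $\pi(T)=-\lambda\bar w$.

The local diffeomorphism $(x,q,v,r)\mapsto(x,q,v,M(q)^{-1}r)$ has the identity as its derivative at $(z(t),0,\dot z(t),0)$. It takes the graph of $\hat F(t,\cdot)$ to

$$
\{(x,q,v,r):v\in F(t,x),\ r=\tilde L(t,x,v)\},
$$

where $q$ is free. Since $\tilde L(t,\cdot,\cdot)$ is Lipschitzian, the scalarization and sum rules [22] show that every normal $(a,a',p,\pi)$ at this point satisfies

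$$
a'=0,\qquad(a,p)\in\partial\langle-\pi,\tilde L(t,\cdot,\cdot)\rangle(z,\dot z)+N(\operatorname{Gr}F(t,\cdot);(z,\dot z)).
$$

Consequently $\pi\equiv-\lambda\bar w$.

Set $w(t)=\lambda R(t)^*\bar w$. Invariance of $W$ gives $w(t)\in W^0$, and (20) gives (5). The adjoint inclusion and the maximum condition become (6) and (7). Finally, if $w=0$, then $\lambda=0$ and $\pi=0$, so $p\ne0$. ∎

## 6. Appendix.

We verify that $\hat F$ is sub-Lipschitzian at $(z,0)$. Let $\kappa,\beta,\varepsilon$ be the data for $F$. The letter $C$ denotes constants independent of $t$ and $r$. Take $(x,q)$ and $(x',q')$ within $\varepsilon$ of $(z(t),0)$, and a point $\eta$ within $r$ of $(\dot z(t),0)$.

We have $d(\dot z(t),F(t,x'))\le\varepsilon\kappa(t)$ and $\tilde L(t,z(t),\dot z(t))=0$. So $\hat F(t,x',q')$ contains a point within $C(1+\kappa(t))$ of $(\dot z(t),0)$. Let $(v',M(q')\tilde L(t,x',v'))$ be a point of this set nearest to $\eta$. Then

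$$
|v'-\dot z(t)|\le r':=2r+C(1+\kappa(t)).
$$

Hence there is $v\in F(t,x)$ with $|v-v'|\le(\kappa(t)+\beta r')|x-x'|$. Moreover,

$$
|M(q)\tilde L(t,x,v)-M(q')\tilde L(t,x',v')|\le C(|x-x'|+|v-v'|)+C(\varepsilon+r')|q-q'|.
$$

Together these estimates give the required inequality

$$
d(\eta,\hat F(t,x,q))-d(\eta,\hat F(t,x',q'))\le C(1+\kappa(t)+r)\,|(x,q)-(x',q')|.
$$
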